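# Attainable Fisher Information Spectra in Data-Free Dimension Reduction with Prior Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-free likelihood-informed dimension reduction bounds the error of a reduced posterior by the trailing eigenvalues of an averaged Fisher information matrix. When the prior is represented as the image of a standard Gaussian under a diffeomorphism $T$, this matrix $H_T$ depends on the choice of $T$. We determine how small its spectrum can be made. Consider a standard Gaussian prior, or a discretized Besov prior with exponent $1\le p\le2$, and a Fisher information equal to a positive diagonal matrix $A$. Classical information inequalities give $\det(I+tH_T)\ge\det(I+tA)$ for all $t>0$. Our main result is a converse: for every positive spectrum satisfying these inequalities, some exact normalization has eigenvalues that are no larger, up to a universal factor independent of the dimension. The converse also covers nonlinear likelihoods whose Fisher information is dominated by $A$ times a square-integrable weight. We then consider linear Gaussian problems of sufficiently large dimension, and normalizations that do not raise the leading eigenvalue. The optimal rank-$r$ error has order $re^{-2\alpha r}$ for eigenvalues $e^{-\alpha i}$, and is asymptotic to $\frac{\alpha}{2(\alpha-1)}(r\log r)^{1-\alpha}$ for eigenvalues $i^{-\alpha}$, $\alpha>1$. The best linear subspaces give orders $e^{-\alpha r}$ and $r^{1-\alpha}$.

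## 1. Introduction

A Bayesian inverse problem combines a prior density $\pi_{\rm pr}$ on $\mathbb R^d$ with a likelihood $\mathcal L^y$ to form the posterior
$$\pi^y_{\rm pos}(x)\propto\mathcal L^y(x)\,\pi_{\rm pr}(x).$$
When $d$ is large, one tries to replace the likelihood by a function of $r\ll d$ features of $x$. Likelihood-informed subspaces provide linear features [1, 2], and these have optimality properties in linear Gaussian problems [3].

Cui and Zahm [4] showed that such features can be chosen before the data are seen, using the Fisher information $\mathcal I(x)$. To treat Besov priors, they write the parameter as $X=T(Z)$, with $Z$ standard Gaussian and $T$ a diffeomorphism. The relevant matrix is then
$$H_T=\mathbb E\big[\nabla T(Z)^\top\,\mathcal I(T(Z))\,\nabla T(Z)\big].\tag{1}$$
Keeping its $r$ leading eigendirections gives an expected Kullback–Leibler (KL) error of at most $\frac12\sum_{i>r}\lambda_i(H_T)$. Li, Cui, Li, Marzouk and Zahm [5] replaced $\lambda_i$ by $\log(1+\lambda_i)$ in this bound, which makes it exact for linear features in linear Gaussian problems. Prior normalization is developed further in [6].

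The remaining freedom is the map $T$, which can be composed with any diffeomorphism that preserves the Gaussian measure. Optimizing a gradient-based bound over nonlinear maps has been proposed in [7, 8, 9]. To our knowledge, the limits of this optimization were not known, even for linear Gaussian problems. This paper determines them.

Section 2 fixes the setting. In Section 3 we take a Gaussian or Besov prior and a Fisher information equal, or comparable, to $\mathrm{diag}(\mu_1,\dots,\mu_d)$. We show that the bounds $\lambda_i(H_T)\le b_i$ can be achieved, up to a constant factor, exactly when
$$\prod_{i=1}^d(1+tb_i)\ \ge\ \prod_{i=1}^d(1+t\mu_i)\qquad\text{for all }t>0.\tag{2}$$
In a linear Gaussian problem, half the logarithm of the right-hand side is the expected information gain at noise variance $1/t$. The information gain, as a function of the noise level, is therefore the only obstruction. Necessity follows quickly from Efroimovich's inequality [10]. The contribution is sufficiency, with an exact diffeomorphism and a dimension-free constant.

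Section 4 gives the construction, which draws on several earlier ideas. Encoding several coordinates along one curve goes back to Shannon [11]. Our planar maps are in the spirit of Katok's foliation with concentrated conditional measures [12]. We combine them through the induction behind the Weyl–Horn theorem on eigenvalues and singular values [13]. Product inequalities of that type also govern expanding embeddings of rectangles, with constants that depend on the dimension [14]. Condition (2) is strictly weaker than the product inequalities, and reaching it takes a second construction that uses the expectation in (1).

In Section 5 we deduce two-sided bounds on the true rank-$r$ error, for diagonal linear models with Gaussian noise, under a cap on $\lambda_1(H_T)$. They have the reverse water-filling form of rate–distortion theory [15, 16]. The closest worst-case results compare stable manifold widths and Lipschitz widths with entropy numbers [17, 18]; there the maps need not be invertible or preserve a measure. Sections 6 and 7 treat linear Gaussian problems with exponential and polynomial spectral decay.

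## 2. Problem setting

Unless stated otherwise, the prior is
$$\pi_{\rm pr}(x)\propto\exp\Big(-\frac1p\sum_{i=1}^d|x_i|^p\Big),\qquad 1\le p\le2.\tag{3}$$
Up to scaling, this is the discretized Besov prior of [4]. For $p=2$ it is the standard Gaussian measure $\gamma_d$, and for $p=1$ it is the product Laplace measure.

A *normalization* is a $C^1$-diffeomorphism $T$ of $\mathbb R^d$ such that $X=T(Z)\sim\pi_{\rm pr}$ for $Z\sim\gamma_d$, and such that the expectation (1) is finite. Eigenvalues are listed in nonincreasing order. Given an orthogonal projector $P_r$ of rank $r$, the reduced posterior of [4] is
$$\pi^{*,y}_{\rm pos}(x)\propto\mathbb E\big[\mathcal L^y(X)\,\big|\,P_rZ=P_rT^{-1}(x)\big]\,\pi_{\rm pr}(x).$$
Its expected error is a conditional mutual information,
$$e(T,P_r):=\mathbb E\big[D_{\rm KL}(\pi^Y_{\rm pos}\,\|\,\pi^{*,Y}_{\rm pos})\big]=I(X;Y\mid P_rZ).$$
When $P_r$ projects onto the leading eigenvectors of $H_T$, the bounds of [4, 5] read
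$$e(T,P_r)\le\frac12\sum_{i>r}\log\big(1+\lambda_i(H_T)\big)\le\frac12\sum_{i>r}\lambda_i(H_T).\tag{4}$$

We use two classical inequalities. In both, $\xi$ is standard Gaussian noise independent of the other variables. Efroimovich's inequality [10], which is the case $r=0$ of (4), states that for $Z\sim\mathcal N(m,sI)$ and a $C^1$ map $G$ with square-integrable Jacobian,
$$I\big(Z;G(Z)+\xi\big)\le\tfrac12\log\det\big(I+s\,\mathbb E[\nabla G(Z)^\top\nabla G(Z)]\big).\tag{5}$$
The entropy power inequality [15], combined with Jensen's inequality, gives for any conditioning variable $V$
$$h(\sqrt\mu\,X_i+\xi\mid V)-h(\xi)\ \ge\ \tfrac12\log\big(1+\mu\,e^{-2I(X_i;V)}\big),\tag{6}$$
where $h$ is differential entropy. Here we have used $h(X_i)\ge h(Z_1)$. This holds because $X_i$ maximizes entropy under the constraint $\mathbb E|X_i|^p\le1$, which $Z_1$ satisfies.

We also need a fact about monotone transport. Let $g$ be a positive, even, log-concave density on $\mathbb R$. The increasing map from the Laplace law to $g$ is a $C^1$-diffeomorphism with derivative at most $1/(2g(0))$. Indeed, on the positive half-line this derivative is the reciprocal of the hazard rate of $g$, and the hazard rate is nondecreasing.

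Throughout, $A=\mathrm{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a dependence is stated, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

## 3. Attainable spectra

### 3.1. A necessary condition

**Proposition 3.1.** Suppose the prior is (3) and $\mathcal I(x)\succeq A$ for all $x$. Then every normalization satisfies
$$\det(I+tH_T)\ge\det(I+tA)\qquad\text{for all }t>0.$$

*Proof.* Let $Y_t=\sqrt t\,A^{1/2}T(Z)+\xi$. The coordinates of $X$ are independent, so (6) gives $I(Z;Y_t)\ge\frac12\log\det(I+tA)$. Since $\mathbb E[\nabla T^\top A\nabla T]\preceq H_T$, inequality (5) gives $I(Z;Y_t)\le\frac12\log\det(I+tH_T)$. ∎

### 3.2. The converse

**Assumption 3.2 (Dominated Fisher information).** There is a function $\omega\ge0$ with $\mathbb E[\omega(X)^2]\le1$ such that $\mathcal I(x)\preceq\omega(x)A$ for all $x$.

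**Theorem 3.3.** There is a universal constant $C\ge1$ with the following property. Suppose the prior is (3) and Assumption 3.2 holds. If $b_1\ge\dots\ge b_d>0$ satisfy (2), then there is a normalization $T$ with
$$\lambda_i(H_T)\le C\,b_i,\qquad i=1,\dots,d.$$
The map $T$ depends only on $p$, $\mu$ and $b$.

The proof occupies Section 4. From now on, $C$ denotes this constant.

**Remark 3.4 (Scope).** Both results apply when $\mathcal I\equiv A$. Every linear Gaussian problem has this form after whitening, rotating, and discarding the unobserved directions. For $p<2$, the diagonal form of $A$ is a restriction. For a nonlinear problem that satisfies Assumption 3.2 and $\mathcal I(x)\succeq cA$, the two results match up to the factor $C/c$.

Since $s\mapsto\log(1+te^s)$ is convex and increasing, condition (2) follows from the product inequalities
$$\prod_{i\le k}b_i\ge\prod_{i\le k}\mu_i,\qquad k=1,\dots,d,\tag{7}$$
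see [19]. This already shows that unconstrained optimization of the bound (4) over $T$ is degenerate.

**Corollary 3.5 (Rank one suffices).** Consider any prior that has a normalization $T_0$ for which $\|\nabla T_0^\top\mathcal I(T_0)\nabla T_0\|$ belongs to $L^2(\gamma_d)$. Then
$$\inf_T\ \sum_{i>1}\lambda_i(H_T)=0.$$

*Proof.* In the variable $T_0^{-1}(x)$, the prior is Gaussian and Assumption 3.2 holds with $A=aI$ for some $a>0$. Apply Theorem 3.3 with $b=a(\varepsilon^{1-d},\varepsilon,\dots,\varepsilon)$, which satisfies (7). Compose with $T_0$ and let $\varepsilon\to0$. ∎

**Remark 3.6 (The product inequalities are not necessary).** By concavity of the logarithm, the constant sequence $b_i=\mathrm{trace}(A)/d$ satisfies (2). A normalization can therefore make $\lambda_1(H_T)$ much smaller than $\mu_1$, even when $\mathcal I\equiv A$.

## 4. Construction of the normalization

We use two operations. The first concentrates the spectrum and realizes (7). The second averages it. A dot denotes a tangent vector, so that $\dot x=\nabla S(\zeta)\dot\zeta$ when $x=S(\zeta)$.

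### 4.1. Concentrating the spectrum

For an integer $N\ge1$, let $\chi$ be the density proportional to $\exp(-s^{2N})$. Let $\psi$ be the increasing map from the Laplace law to $\chi$.

**Proposition 4.1.** There is a universal constant $C_1\ge1$ with the following property. Let $N\ge1$, and let $\beta,\beta',a,a'>0$ satisfy $\beta\beta'=aa'$ and $\beta\ge\max(a,a')$. Then there is a $C^1$-diffeomorphism $(u,v)\mapsto(x,x')$ of $\mathbb R^2$ that preserves the product Laplace measure and satisfies everywhere
$$a\dot x^2+a'\dot x'^2\le C_1\exp\Big(\frac{|x|+|\psi(v)|}{25}\Big)\big(\beta\dot u^2+\beta'\dot v^2\big).\tag{8}$$

*Proof.* See Appendix A. ∎

The exponential factor in (8) involves neither $u$ nor $x'$. This lets us feed $x'$ into a further map of the same kind and still control arbitrarily long compositions.

**Proposition 4.2.** Let $\nu_1\ge\dots\ge\nu_d>0$ satisfy $\prod_{i\le k}\nu_i\ge\prod_{i\le k}\mu_i$ for all $k$. Then there is a $C^1$-diffeomorphism $S$ of $\mathbb R^d$, preserving the product Laplace measure, such that
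$$\nabla S^\top A\,\nabla S\preceq\mathrm{diag}(\nu_1W_1,\dots,\nu_dW_d)$$
everywhere. The functions $W_i\ge0$ satisfy $\|W_i\|_6\lesssim1$ under that measure.

*Proof.* Put $\kappa=8C_1$. As $N\to\infty$, $\chi$ converges to the uniform density on $[-1,1]$ and is dominated by a multiple of $e^{-s^2}$. We can therefore fix $N$ such that $\|e^{|\psi(v)|/25}\|_{12d}\le2$ for a Laplace variable $v$.

*Construction.* We produce the outputs $x_1,\dots,x_d$ in turn. Before step $j$ we hold a list of $d-j+1$ variables with deterministic weights $\beta_1\ge\beta_2\ge\cdots$ such that
$$\prod_{i\le l}\beta_i\ge\prod_{i\le l}\big(\kappa^2\mu_{j+i-1}\big)\qquad\text{for all }l\le d-j+1.\tag{9}$$
Initially the list consists of the inputs $\zeta_i$, with weights $\kappa^2\nu_i$. At step $j$, put $t=\kappa^2\mu_j$ and let $k$ be the first index with $\beta_k\le t$.

1. If there is no such index, remove any variable from the list and call it $x_j$.
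2. If $\beta_k\ge\mu_j$, remove the $k$-th variable and call it $x_j$.
3. If $\beta_k<\mu_j$, then $k\ge2$ by (9). Put $c=\beta_{k-1}\beta_k/t$, so that $\beta_k<c<\beta_{k-1}/\kappa^2$. Let $u_j,v_j$ be the variables in positions $k-1,k$. Apply Proposition 4.1 to them with
$$(\beta,\beta',a,a')=(\beta_{k-1}/\kappa,\ \beta_k/\kappa,\ \mu_j,\ c).$$
Call the first output $x_j$. Replace $u_j,v_j$ in the list by the second output $x'_j$, with weight $c$.

We check that (9) persists. A partial product of the new list that uses only weights above $t$ satisfies it trivially. Any other partial product, of length $l$, is at least $t^{-1}\prod_{i\le l+1}\beta_i$, and so satisfies it too.

Each step is a diffeomorphism that preserves the product Laplace measure. Hence so is $S:\zeta\mapsto x$. In particular the $x_j$ are independent Laplace variables, and each $v_j$ is a Laplace variable.

*Derivative bound.* At a step of the third kind, (8) gives
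$$\mu_j\dot x_j^2+c\,\dot x_j'^2\le w_j\big(\beta_{k-1}\dot u_j^2+\beta_k\dot v_j^2\big),\qquad w_j=\tfrac18e^{(|x_j|+|\psi(v_j)|)/25}.$$
Attach the multiplier $1$ to a variable that is output directly; its weight is at least the corresponding $\mu_j$. Attach the multiplier $w_j\max(1,V)$ to $u_j$ and $v_j$, where $V$ is the multiplier of $x'_j$. Backward induction on the steps gives
$$\sum_j\mu_j\dot x_j^2\le\sum_iV_i\,\kappa^2\nu_i\,\dot\zeta_i^2,$$
where $V_i$ is the multiplier of $\zeta_i$. If $j_1<j_2<\cdots$ are the steps of the third kind that consume $\zeta_i$ and its successive replacements, then
$$V_i\le1+\sum_{l\ge1}w_{j_1}\cdots w_{j_l}.$$

To bound each product, separate the factors containing the $x_j$ from those containing the $v_j$ by Cauchy–Schwarz. Use independence for the former and Hölder's inequality for the latter. Since $l\le d$,
$$\|w_{j_1}\cdots w_{j_l}\|_6\le8^{-l}\,\|e^{|x_1|/25}\|_{12}^l\,\|e^{|\psi(v)|/25}\|_{12d}^l\le2^{-l}.$$
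Thus $\|V_i\|_6\le2$, and we take $W_i=\kappa^2V_i$. ∎

### 4.2. Averaging the spectrum

The next result splits condition (2) into product inequalities and a condition on diagonal entries.

**Proposition 4.3.** Suppose $b_1\ge\dots\ge b_d>0$ satisfy (2). Then there are a sequence $\nu$ satisfying the hypothesis of Proposition 4.2 and an orthogonal matrix $Q$ such that $B=Q^\top\mathrm{diag}(\nu)Q$ has $B_{ii}\le5b_i$ for all $i$.

*Proof.* See Appendix B. ∎

To remove the off-diagonal entries of $B$, we use a map whose Jacobian has mean zero. Let $R_\vartheta$ be the planar rotation by $\vartheta$, and define
$$J_0(z)=R_{\vartheta(|z|^2/2)}\,z,\qquad\vartheta(s)=2\pi\big(1-(1+s)e^{-s}\big).$$
This diffeomorphism preserves $\gamma_2$, and $\|\nabla J_0\|\le1+\sup_s2s\vartheta'(s)\le8$. Since $\vartheta'(s)=2\pi se^{-s}$, Gaussian integration by parts gives
$$\mathbb E[\nabla J_0(Z)]=\mathbb E[J_0(Z)Z^\top]=\int_0^\infty R_{\vartheta(s)}\,se^{-s}\,ds=0.\tag{10}$$

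### 4.3. Proof of Theorem 3.3

Take $\nu$, $Q$ and $B$ from Proposition 4.3, and $S$ from Proposition 4.2. Group the indices according to the dyadic interval $[2^m,2^{m+1})$ that contains $b_i$, and form as many disjoint pairs as possible within each group. The set $\mathcal U$ of unpaired indices contains at most one index from each group.

Let $J$ act as $J_0$ on each pair of coordinates and as the identity on $\mathcal U$. Let $D$ be the coordinatewise increasing map from the Gaussian to the Laplace measure; its derivative in coordinate $i$ is at most $1+|z_i|$. Let $D_p$ be the coordinatewise increasing map from the Laplace measure to (3); by Section 2, its derivatives are at most $2$. Then
$$T=D_p\circ S\circ D\circ Q\circ J$$
is a $C^1$-diffeomorphism that pushes $\gamma_d$ to $\pi_{\rm pr}$.

Fix $v\in\mathbb R^d$. Put $Z'=QJ(Z)$, which has law $\gamma_d$, and $\Delta=Q\nabla J(Z)v$. Assumption 3.2 and Hölder's inequality with exponents $(2,6,6,6)$ give
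$$v^\top H_Tv\le4\sum_i\nu_i\,\mathbb E\big[\omega(X)\,W_i(D(Z'))\,(1+|Z'_i|)^2\,\Delta_i^2\big]\lesssim\sum_i\nu_i\|\Delta_i\|_{12}^2 .$$

Let $v_{\mathcal U}$ be $v$ with its paired coordinates set to zero. The variable $\Delta_i$ is $(Qv_{\mathcal U})_i$ plus one term for each pair $\{j,l\}$. These terms are independent, centred by (10), and bounded by $8(Q_{ij}^2+Q_{il}^2)^{1/2}(v_j^2+v_l^2)^{1/2}$. By Hoeffding's inequality,
$$\|\Delta_i\|_{12}^2\lesssim(Qv_{\mathcal U})_i^2+\sum_{\{j,l\}}(Q_{ij}^2+Q_{il}^2)(v_j^2+v_l^2).$$
Multiplying by $\nu_i$ and summing gives
$$v^\top H_Tv\lesssim v_{\mathcal U}^\top Bv_{\mathcal U}+\sum_{\{j,l\}}(B_{jj}+B_{ll})(v_j^2+v_l^2)\lesssim v_{\mathcal U}^\top Bv_{\mathcal U}+\sum_{j\notin\mathcal U}b_jv_j^2.\tag{11}$$

Write $\mathcal U=\{i_1<i_2<\cdots\}$. By interlacing, the $k$-th eigenvalue of the principal submatrix of $B$ on $\mathcal U$ is at most $\sum_{l\ge k}B_{i_li_l}$. This sum is at most $15b_{i_k}$, because the $b_{i_l}$ lie in distinct dyadic intervals. The eigenvalues of the quadratic form on the right of (11) can thus be labelled so that the $i$-th is at most $15b_i$. The min–max principle completes the proof. ∎

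## 5. Optimal error at a given rank

By Corollary 3.5, the rank alone does not limit the accuracy of a nonlinear reduction. We therefore cap $\lambda_1(H_T)$, the largest mean-square directional derivative of the normalized log-likelihood. Define the best error and the best trace bound by
$$\mathcal E_r(L)=\inf_{\lambda_1(H_T)\le L}\ \inf_{P_r}\ e(T,P_r),\qquad\mathcal B_r(L)=\inf_{\lambda_1(H_T)\le L}\ \frac12\sum_{i>r}\lambda_i(H_T).$$
By (4), $\mathcal E_r(L)\le\mathcal B_r(L)$.

For $1\le r<d$ and $L\ge\mu_1$, define the water level
$$\theta=\max_{r<k\le d}\Big(\frac{\mu_1\cdots\mu_k}{L^r}\Big)^{1/(k-r)}.\tag{12}$$
Then $\theta\le\mu_{r+1}$, and
$$\sum_i\log_+(\mu_i/\theta)=\max_k\sum_{i\le k}\log(\mu_i/\theta)=r\log(L/\theta).\tag{13}$$

**Theorem 5.1.** Suppose the prior is (3) and $Y=A^{1/2}X+\xi$ with $\xi\sim\gamma_d$. For $1\le r<d$ and $L\ge\mu_1$, put
$$\mathcal D_r(L)=\frac12\sum_{i>r}\log\big(1+\min(\mu_i,\theta)\big).$$
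Then $\mathcal E_r(L)\ge\mathcal D_r(L)$. Conversely, some normalization satisfies $\lambda_1(H_T)\le CL$ and $\lambda_i(H_T)\le C\min(\mu_i,\theta)$ for all $i>r$. In particular, $\mathcal E_r(CL)\le C\,\mathcal D_r(L)$.

*Proof.* For the converse, take $b_i=L$ for $i\le r$ and $b_i=\min(\mu_i,\theta)$ for $i>r$. This sequence satisfies (7) by (12). Apply Theorem 3.3, then (4) and the inequality $\log(1+Cx)\le C\log(1+x)$.

For the lower bound, fix $P_r$ and a normalization with $\lambda_1(H_T)\le L$. Write $Z=(Z_r,Z_\perp)$ in orthonormal coordinates adapted to $P_r$. Put $s=\theta/L$ and
$$U=\sqrt{1-s}\,Z_r+\sqrt s\,\xi',$$
with $\xi'\sim\gamma_r$ independent of everything else. Then $I(X;U)=\frac r2\log(L/\theta)$, and the chain rule gives
$$I(X;Y\mid U)=I(Z_r;Y\mid U)+e(T,P_r).\tag{14}$$

The vector $Z_\perp$ is independent of $(Z_r,U)$. Given $(U,Z_\perp)$, the vector $Z_r$ is Gaussian with covariance $sI$. By (5) and concavity of $\log\det$,
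$$I(Z_r;Y\mid U)\le I(Z_r;Y\mid U,Z_\perp)\le\tfrac r2\log(1+sL)=\tfrac r2\log(1+\theta).\tag{15}$$

Let $\varrho_i=I(X_i;U,X_{<i})$. The $X_i$ are independent, so $\sum_i\varrho_i=I(X;U)$. Also $h(Y_i\mid U,Y_{<i})\ge h(Y_i\mid U,X_{<i})$. Hence (6) gives
$$I(X;Y\mid U)\ge\tfrac12\sum_i\log\big(1+\mu_ie^{-2\varrho_i}\big).$$
The right-hand side is convex in $\varrho$. By (13) and the first-order conditions, its minimum over $\varrho\ge0$ with the given sum is attained at $2\varrho_i=\log_+(\mu_i/\theta)$. This minimum equals $\frac r2\log(1+\theta)+\mathcal D_r(L)$. Together with (14) and (15), this gives $e(T,P_r)\ge\mathcal D_r(L)$. ∎

**Remark 5.2.** The converse uses only Assumption 3.2, so it also holds for nonlinear and non-Gaussian likelihoods that satisfy this assumption.

In the two examples below, $p=2$ and $Y=A^{1/2}X+\xi$. The best linear features then have error $\frac12\sum_{i>r}\log(1+\mu_i)$, and the identity map has leading eigenvalue $\mu_1$.

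## 6. Example 1: exponential decay

**Proposition 6.1.** Let $p=2$ and $\mu_i=e^{-\alpha i}$ with $\alpha>0$, and fix $L\ge\mu_1$. For all large $r$ and all $d\ge2r$,
$$\mathcal E_r(L)\asymp\mathcal B_r(L)\asymp re^{-2\alpha r},$$
with constants depending only on $\alpha$ and $L$.

*Proof.* Taking $k=2r$ in (12) gives $\theta\ge e^{-\alpha(2r+1)}/L$. The terms with $r<i\le2r$ in $\mathcal D_r(L)$ then give the lower bound.

For the upper bound, fix $i_0$ with $Ce^{-\alpha i_0}\le1$ and leave the first $i_0$ coordinates unchanged. Apply Theorem 5.1 to the other coordinates, with rank $r'=r-i_0$ and cap $\mu_{i_0+1}$. The resulting map has $\lambda_1(H_T)=\mu_1$. Since $k(k-1)\ge(k-1)^2\ge4(r'-1)(k-r')$, its water level is
$$\theta'=\mu_{i_0+1}\max_{k>r'}\exp\Big(-\frac{\alpha k(k-1)}{2(k-r')}\Big)\le\mu_{i_0+1}e^{-2\alpha(r'-1)}.$$
Hence $\sum_i\min(\mu_i,\theta')\lesssim re^{-2\alpha r}$. ∎

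Normalization thus doubles the exponential rate without raising the leading eigenvalue, and no fixed cap allows more.

## 7. Example 2: polynomial decay

For polynomial decay we can also identify the constant. The universal factor in Theorem 3.3 is removed by treating many coordinates of nearly equal weight together.

**Proposition 7.1.** Fix $\sigma_0,\delta\in(0,1)$. For all large $n$ and all $\sigma\in[\sigma_0,1)$, there is a $C^1$-diffeomorphism $(z_0,z)\mapsto S(z_0,z)$ of $\mathbb R\times\mathbb R^n$ that preserves $\gamma_{n+1}$ and satisfies
$$\mathbb E|\partial_{z_0}S|^2\le C_{\sigma_0}n^6\sigma^{-2n},\qquad\mathbb E\|\nabla_zS\|_{\rm F}^2\le(1+\delta)n\sigma^2.$$

*Proof.* See Appendix C. ∎

**Theorem 7.2.** Let $p=2$ and $\mu_i=i^{-\alpha}$ with $\alpha>1$, and fix $L\ge1$. As $r\to\infty$ with $d/(r\log r)\to\infty$,
$$\mathcal E_r(L)\sim\mathcal B_r(L)\sim\frac{\alpha}{2(\alpha-1)}\,(r\log r)^{1-\alpha}.$$

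*Proof.* Take $k=\lceil r\log r\rceil$ in (12). Stirling's formula gives
$$\log(\theta k^\alpha)\ge\frac{\alpha\log(k^k/k!)-r\log(Lk^\alpha)}{k-r}=o(1).$$
The lower bound follows, since
$$2\mathcal D_r(L)\ge(1-o(1))\Big((k-r)k^{-\alpha}+\sum_{k<i\le d}i^{-\alpha}\Big)\sim\frac\alpha{\alpha-1}k^{1-\alpha}.$$

For the upper bound we may take $L=1$. Fix a small $\delta>0$, put $m=\lfloor(1-3\delta)r\log r\rfloor$, and fix $i_0$ with $C\mu_{i_0}\le1$. We define $T$ on disjoint blocks of coordinates, so that $H_T$ is block diagonal.

*The block $i_0<i\le\delta m$.* Apply Theorem 3.3 with $b=(1/C,\dots,1/C,\mu_m,\dots,\mu_m)$, where the number of entries equal to $1/C$ is
$$r_0=\Big\lceil\sum_{i_0<i\le\delta m}\frac{\log(\mu_i/\mu_m)}{\log(1/(C\mu_m))}\Big\rceil.$$
This choice satisfies (7). All eigenvalues of the block are at most $1$, and those after the first $r_0$ sum to at most $C\delta m\mu_m$.

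*The middle blocks.* Starting at the first index above $\delta m$, form consecutive blocks $\{i,\dots,i+n\}$ with
$$n=\Big\lfloor\frac{(1-\delta)\log m}{\log(m/i)}\Big\rfloor,$$
for as long as the starting index satisfies $i\le(1-\delta)m$. For fixed $\delta$, $n$ has order $\log m$, so all these blocks end before $m$. On each one, apply Proposition 7.1 with $\sigma^2=\mu_m/\mu_i\ge\delta^\alpha$.

Since $\sigma^{-2n}\le m^{\alpha(1-\delta)}$, the corresponding block of $H_T$ has trace $O(n^6m^{-\alpha\delta})$, which is at most $1$ for large $r$. Its eigenvalues other than the largest sum to at most $\mu_i\mathbb E\|\nabla_zS\|_{\rm F}^2\le(1+\delta)n\mu_m$.

*The other coordinates.* These are left unchanged, so $\lambda_1(H_T)=1$.

We retain the eigenvalues of the first $i_0$ coordinates, the $r_0$ largest of the next block, and the largest of each middle block. For large $r$, each middle block satisfies $\sum_{j\in\text{block}}\log(m/j)\ge(1-2\delta)\log m$. Also $\log(1/(C\mu_m))\ge(1-2\delta)\alpha\log m$. Since $\sum_{j\le m}\log(m/j)\le m$, the number of retained eigenvalues is at most
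$$i_0+1+\frac{m}{(1-2\delta)\log m}\le r.$$
The remaining eigenvalues sum to at most
$$\Big(C\delta+1+\delta+\frac{(1-\delta)^{1-\alpha}}{\alpha-1}+o(1)\Big)m^{1-\alpha}.$$
Let $r\to\infty$ and then $\delta\to0$. ∎

## 8. Conclusion

For Gaussian and Besov priors with constant diagonal Fisher information, condition (2) describes, up to a universal factor, every upper bound on the data-free spectrum that prior normalization can achieve. In linear Gaussian problems with the leading eigenvalue held fixed, normalization doubles an exponential convergence rate and replaces $r$ by $r\log r$ in a polynomial one. The lower bounds concern the true KL error, so a sharper functional inequality cannot improve these rates.

These are existence results. The maps oscillate strongly, and we make no claim that the resulting reduced posteriors are cheap to sample. The best value of $C$ remains open, as does the case of Besov priors whose Fisher information is not comparable to a diagonal matrix.

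## Appendix A. Proof of Proposition 4.1

All implicit constants in this appendix are independent of $N$. Let $a_1=\max(a,a')$ and $a_2=\min(a,a')$, and choose $j\in\{1,2\}$ with $a=a_j$. Put
$$K=\sqrt{\beta/a_1}\ge1,\qquad\sigma=\sqrt{a_2/\beta}\le1/K.$$
Then $a_1K^2=a_2\sigma^{-2}=\beta$ and $a_1\sigma^2=a_2K^{-2}=\beta'$. It therefore suffices to construct a measure-preserving diffeomorphism $(u,v)\mapsto(\eta_1,\eta_2)$ with
$$|\partial_u\eta_1|\lesssim Kw,\qquad|\partial_v\eta_1|\lesssim\sigma,\qquad|\partial_u\eta_2|\lesssim w/\sigma,\qquad|\partial_v\eta_2|\lesssim1/K,\tag{A.1}$$
where
$$1\le w\lesssim e^{(|\eta_j|+|\psi(v)|)/50}.\tag{A.2}$$
We then take $x=\eta_j$, and $x'$ is the other output.

Set $\epsilon=-1/50$ if $j=1$ and $\epsilon=1/50$ if $j=2$. Write $\epsilon_+=\max(\epsilon,0)$.

**Step 1: an oscillating path.** For $\rho\ge0$, let
$$M_\rho(\eta)=\exp\big(\epsilon|\eta|-\max(\rho,|\eta|)\big).$$
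The function $\log M_\rho$ is $2$-Lipschitz, and $\int M_\rho\asymp e^{-\rho+\epsilon_+\rho}$. For $n\ge1$, define
$$m_n(\eta)=c_0\,(e^{1/K}-1)\,e^{-n/K+\epsilon|\eta|}\,\mathbf 1\{|\eta|\le n/K\},$$
where $c_0$ makes $\sum_nm_n$ a probability density. Summing the geometric series gives
$$c_0M_{n/K}\le\sum_{l\ge n}m_l\le c_0e^{1/K}M_{n/K}.\tag{A.3}$$
In particular, $c_0\asymp1$.

Define $0=u_0<u_1<\cdots$ by $e^{-u_n}=\sum_{l>n}\int m_l$. On $[u_{n-1},u_n]$, let $f_0$ travel from $0$ to $n/K$, then to $-n/K$, and back to $0$, at speed
$$|f_0'(u)|=2e^{-u}/m_n(f_0(u)).$$
Almost every point of $[-n/K,n/K]$ is crossed twice. The journey therefore takes exactly the available time, and $f_0$ pushes $e^{-u}du$ on this interval to $m_n$.

Put $\rho=\rho(u)=n/K$ for $u\in[u_{n-1},u_n)$. Let $m^u$ be the density of the image of $e^{-s}\mathbf 1\{s>u\}\,ds$ under $f_0$. It lies between $\sum_{l>n}m_l$ and $\sum_{l\ge n}m_l$, so (A.3) gives
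$$e^{-1/K}\le\frac{m^u}{c_0M_\rho}\le e^{1/K}.\tag{A.4}$$
Integrating, $e^{-u}\asymp e^{-\rho+\epsilon_+\rho}$. Define $w(u)=\exp(\epsilon_+\rho-\epsilon|f_0(u)|)$. Since $|f_0|\le\rho$, we obtain
$$w\ge1,\qquad e^{-u}\asymp w\,M_\rho(f_0(u)),\qquad|f_0'|\lesssim Kw.\tag{A.5}$$

Extend $f_0$, $\rho$ and $w$ to even functions on $\mathbb R$. The function $f_0$ is piecewise $C^1$ with isolated corners, and $w$ changes by a bounded factor across each corner. For any $0<\delta\le\sigma$, rounding the corners gives an even $C^1$ function $f$ with $|f-f_0|\le\delta$ and $|f'|\lesssim Kw$.

**Step 2: thickening the path.** Uniformly in $N$ we have $\chi(s)\lesssim e^{-s^2}$ and $\chi(0)\gtrsim1$. Thus $\psi'\lesssim1$ by Section 2. Integration by parts on each half-line gives $\int|\chi'(s)|e^{2|s|}ds\lesssim1$.

For $u\ge0$, put
$$\Pi(u,\eta)=\int_u^\infty e^{-s}\,\frac1\sigma\chi\Big(\frac{\eta-f(s)}\sigma\Big)\,ds.$$
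We claim that, for $\delta$ small enough,
$$\Pi(u,\eta)\asymp M_\rho(\eta),\qquad\sigma|\partial_\eta\Pi(u,\eta)|\lesssim M_\rho(\eta)/K.\tag{A.6}$$

Let $\Pi_0$ be the same integral with $f_0$ in place of $f$. Since $\int\chi'=0$,
$$\Pi_0=\int\chi(s)\,m^u(\eta-\sigma s)\,ds,\qquad\sigma\partial_\eta\Pi_0=\int\chi'(s)\big[m^u(\eta-\sigma s)-c_0M_\rho(\eta)\big]\,ds.$$
By (A.4) and $\sigma\le1/K$, the logarithm of $m^u(\eta-\sigma s)/(c_0M_\rho(\eta))$ is at most $(1+2|s|)/K$ in absolute value. This ratio therefore differs from $1$ by at most $e^{1+2|s|}/K$. This proves (A.6) for $\Pi_0$.

For $|h|\le1$ we have $|\chi(s+h)-\chi(s)|+|\chi'(s+h)-\chi'(s)|\le C_N|h|e^{-s^2/2}$. Consequently
$$|\Pi-\Pi_0|+\sigma|\partial_\eta(\Pi-\Pi_0)|\le C_N'\,(\delta/\sigma)\,M_\rho(\eta),$$
uniformly in $u$ and $\eta$. Choosing $\delta$ small in terms of $N$, $\sigma$ and $K$ proves (A.6).

**Step 3: the diffeomorphism.** Put $\eta=f(u)+\sigma\psi(v)$. The map $(u,v)\mapsto(u,\eta)$ is a $C^1$-diffeomorphism of $\mathbb R^2$.

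Under the product Laplace measure, $\eta$ has density $\Pi(0,\eta)\asymp e^{-(1-\epsilon)|\eta|}$. Its distribution function $F$ satisfies $\min(F,1-F)\asymp e^{-(1-\epsilon)|\eta|}$. Let $\eta_1$ be the increasing function of $\eta$ that has the Laplace law. Then
$$\frac{d\eta_1}{d\eta}=\frac{\Pi(0,\eta)}{\min(F,1-F)}\asymp1,\qquad|\eta_1|=(1-\epsilon)|\eta|+O(1).\tag{A.7}$$

Since $f$ is even, the conditional law of $u$ given $\eta$ is symmetric. The increasing map from it to the Laplace law is
$$\eta_2=\mathrm{sign}(u)\,\log\frac{\Pi(0,\eta)}{\Pi(|u|,\eta)}.$$
This function is $C^1$ in $(u,\eta)$, including at $u=0$, and has a positive derivative in $u$. Hence $(u,v)\mapsto(\eta_1,\eta_2)$ is a $C^1$-diffeomorphism that preserves the product Laplace measure.

**Step 4: the estimates.** We have $|\eta-f_0(u)|\le1+|\psi(v)|$. By (A.5) and (A.6), the partial derivatives of $\eta_2$ in the coordinates $(u,\eta)$ satisfy
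$$\Big|\frac{\partial\eta_2}{\partial\eta}\Big|\lesssim\frac1{K\sigma},\qquad\frac{\partial\eta_2}{\partial u}=\frac{e^{-|u|}\chi(\psi(v))}{\sigma\,\Pi(|u|,\eta)}\lesssim\frac w\sigma\,\chi(\psi(v))\,e^{2|\psi(v)|}\lesssim\frac w\sigma.$$
Since $|\partial_u\eta|\lesssim Kw$ and $|\partial_v\eta|\lesssim\sigma$, the chain rule and (A.7) give (A.1).

It remains to prove (A.2). If $j=1$, then $w=e^{|f_0|/50}$, and (A.7) gives $|f_0|\le|\eta_1|+|\psi(v)|+O(1)$. If $j=2$, then $w=e^{(\rho-|f_0|)/50}$. By (A.6), $|\eta_2|=(\rho-|\eta|)_++O(1)$, so $\rho-|f_0|\le|\eta_2|+|\psi(v)|+O(1)$. ∎

## Appendix B. Proof of Proposition 4.3

For a positive nonincreasing vector $a\in\mathbb R^d$ and $s>0$, put
$$R_a(s)=\sum_i\log_+(a_i/s),\qquad n_a(s)=\#\{i:a_i>s\}.$$
Outside a finite set, $n_a(s)=-sR_a'(s)$. Moreover,
$$\sum_{i>k}a_i=\int_0^\infty(n_a(s)-k)_+\,ds.$$

As a function of $\log(1/s)$, the maximum $\max(R_\mu,R_{2b})$ is convex and piecewise linear with integer slopes. It vanishes near $-\infty$ and has slope $d$ near $+\infty$. It therefore equals $R_\nu$ for a positive nonincreasing $\nu\in\mathbb R^d$. The product inequalities follow from
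$$\sum_{i\le k}\log(\nu_i/\nu_k)=R_\nu(\nu_k)\ge R_\mu(\nu_k)\ge\sum_{i\le k}\log(\mu_i/\nu_k).$$

We next show that
$$\sum_{i>k}\nu_i\le5\sum_{i>k}b_i,\qquad0\le k<d.\tag{B.1}$$
Let $E=\{s:R_\mu(s)>R_{2b}(s)\}$. Almost everywhere, $n_\nu=n_\mu$ on $E$ and $n_\nu=n_{2b}$ off $E$. Thus
$$\sum_{i>k}\nu_i\le2\sum_{i>k}b_i+\int_{E\cap(0,\mu_{k+1})}(n_\mu(s)-k)_+\,ds.\tag{B.2}$$

For $x\ge0$ we have
$$\log_+x+\min(x,1)\le\log(1+ex)\le\log_+(2x)+\min(ex,1).$$
The left inequality follows from concavity on $[0,1]$ and is immediate for $x\ge1$. The right one follows by separating the cases $ex\le1$ and $ex\ge1$.

Let $s\in E$ with $s<\mu_{k+1}$. Using these inequalities in (2) with $t=e/s$ gives
$$R_\mu(s)+k+\frac1s\sum_{i>k}\min(\mu_i,s)\le R_{2b}(s)+k+\frac es\sum_{i>k}b_i.$$
Since $R_\mu(s)>R_{2b}(s)$, it follows that
$$\int_0^s(n_\mu-k)_+=\sum_{i>k}\min(\mu_i,s)\le e\sum_{i>k}b_i.$$
Taking the supremum over such $s$ bounds the integral in (B.2). As $2+e<5$, this proves (B.1).

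Finally, choose $\zeta>0$ so that $c_i=\min(5b_i,\zeta)$ has the same sum as $\nu$. Let $h=\#\{i:5b_i>\zeta\}$. For $k\ge h$, (B.1) gives $\sum_{i\le k}c_i\le\sum_{i\le k}\nu_i$. For $k<h$,
$$\sum_{i\le k}c_i=\frac kh\sum_{i\le h}c_i\le\frac kh\sum_{i\le h}\nu_i\le\sum_{i\le k}\nu_i.$$
So $\nu$ majorizes $c$. By the Schur–Horn theorem [19], some real symmetric matrix $B$ has spectrum $\nu$ and diagonal $c$. ∎

## Appendix C. Proof of Proposition 7.1

Implicit constants in this appendix may depend on $\sigma_0$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

**Step 1: a Gaussian mixture.** We use the standard soft-covering argument, which originates in [20]. Let $M=\lceil\sigma^{-n}\rceil$, and draw $c_1,\dots,c_M$ independently from $\mathcal N(0,(1-\sigma^2)I_n)$. Let $g_j$ be the density of $\mathcal N(c_j,\sigma^2I)$ with respect to $\gamma_n$, and let $\varpi_0$ be the equal mixture of these measures.

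Put $V=c_1+\sigma Z$ with $Z\sim\gamma_n$. Then $V\sim\gamma_n$ and $g_1(V)=\sigma^{-n}e^{(|V|^2-|Z|^2)/2}$. Since $\mathbb E g_j(v)=1$ for each fixed $v$, symmetry and Jensen's inequality give
$$\mathbb E\,D_{\rm KL}(\varpi_0\|\gamma_n)\le\mathbb E\log\big(1+g_1(V)/M\big)\le\log2+\sqrt{2n}.$$
Also $\mathbb E\max_j|c_j|^2\le4\log(M2^{n/2})\lesssim n$. By Markov's inequality we can fix centres with $D_{\rm KL}(\varpi_0\|\gamma_n)\lesssim\sqrt n$ and $\max_j|c_j|\lesssim\sqrt n$.

Choose a smooth $1$-periodic curve $c$ in their convex hull that rests at each $c_j$ for time $(1-1/n)/M$ per period and has $|c'|\lesssim Mn^{3/2}$. Put
$$\tau=\Phi(z_0),\qquad\eta=c(n\tau)+\sigma z.$$
Every $\mathcal N(c(s),\sigma^2I)$ has divergence $O(n)$ from $\gamma_n$. By convexity, the law $\varpi$ of $\eta$ therefore satisfies $D_{\rm KL}(\varpi\|\gamma_n)\lesssim\sqrt n$.

**Step 2: exact normalization.** Let $\Psi$ be the Brenier map from $\varpi$ to $\gamma_n$. Both densities are smooth and positive, so $\Psi$ is a smooth diffeomorphism of $\mathbb R^n$ [21]. As a Gaussian mixture, $\varpi$ satisfies $-\nabla^2\log\varpi\preceq\sigma^{-2}I$. Under this condition on the source, and with a standard Gaussian target, Caffarelli's contraction theorem gives $0\prec\nabla\Psi\preceq\sigma^{-1}I$ [22, 23].

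Let $s_1,\dots,s_n$ be the eigenvalues of $\nabla\Psi(\eta)$, and put $x=\Psi(\eta)$. As in [24], the change of variables formula and Gaussian integration by parts give
$$D_{\rm KL}(\varpi\|\gamma_n)=\mathbb E\Big[\frac{|\eta|^2-|x|^2}2+\sum_i\log s_i\Big]\ge\mathbb E\Big[\langle x,\eta-x\rangle+\sum_i\log s_i\Big]=\mathbb E\sum_i\Big(\frac1{s_i}-1+\log s_i\Big).$$
For $0<s\le1/\sigma_0$ we have $s^2\le1+\delta/2+C_{\delta,\sigma_0}(1/s-1+\log s)$. Hence
$$\mathbb E\|\nabla\Psi(\eta)\|_{\rm F}^2\le(1+\delta/2)n+O_{\delta,\sigma_0}(\sqrt n).\tag{C.1}$$

The conditional density of $\tau$ given $\eta$ is $q(\tau,\eta)\propto\exp(-|\eta-c(n\tau)|^2/(2\sigma^2))$ on $(0,1)$. Let $F(\tau,\eta)$ be its distribution function, and put $x_0=\Phi^{-1}(F(\tau,\eta))$. Then $S(z_0,z)=(x_0,x)$ is a diffeomorphism that preserves $\gamma_{n+1}$.

**Step 3: derivatives.** Put $F_*=\min(F,1-F)$, so that $\phi(x_0)\gtrsim F_*$. We have $|\nabla_\eta\log q|\lesssim\sqrt n$. By periodicity, $F(j/n,\eta)=j/n$ for all $\eta$ and $0\le j\le n$. Integrating $\nabla_\eta q$ from the endpoints of the period containing $\tau$ gives $|\nabla_\eta F|\lesssim\sqrt n\min(F_*,1/n)$. Therefore
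$$|\nabla_\eta x_0|\lesssim\sqrt n\,\min\big(1,1/(nF_*)\big).$$
Since $F$ is uniformly distributed, $\mathbb E|\nabla_\eta x_0|^2\lesssim1$. With (C.1) and $\nabla_z\eta=\sigma I$, this proves the second bound of the proposition for large $n$.

The function $\log q(\cdot,\eta)$ is Lipschitz with a constant $\Lambda\lesssim Mn^{5/2}(|\eta|+\sqrt n)$. Thus $F_*\gtrsim q\min(\tau,1-\tau,1/\Lambda)$. At fixed $\eta$, the derivative of $x_0$ in $z_0$ is therefore
$$\frac{\phi(z_0)\,q}{\phi(x_0)}\lesssim\Lambda+1+|z_0|.$$
In addition, $|\partial_{z_0}\eta|\lesssim Mn^{5/2}$, $|\nabla_\eta x_0|+\|\nabla\Psi\|\lesssim\sqrt n$ and $\mathbb E|\eta|^2\lesssim n$. The chain rule gives $\mathbb E|\partial_{z_0}S|^2\lesssim M^2n^6\lesssim n^6\sigma^{-2n}$. ∎
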